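# Overlapping views reveal the topic posterior of almost the whole document

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contrastive estimation learns to recognize which half-documents belong together. Under a topic model, the resulting representation exposes the topic posterior to linear models, but only the posterior given half of the words. We ask how much of a document must be given up. Suppose that unlabeled documents have $m+s$ words, and that we want an embedding of $m$ words as good as the best one of the same dimension designed with knowledge of the model. We prove that the minimax regret, over all procedures and all topic models, is exactly twice the error of the best degree-$s$ approximation to OR on $m$ bits. The transition from useless to nearly optimal therefore occurs at $s\asymp\sqrt m$. The optimal procedure is contrastive learning on overlapping views with signed weights. We also give a finite-sample guarantee, and show that crossing the threshold can reduce the number of labels needed from the square root of the vocabulary size to a constant.

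## 1 Introduction

Self-supervised methods obtain their supervision by hiding part of each example. The hidden part tells the learner which features of the visible part matter. This has a cost: the learned representation applies to inputs the size of the visible part.

Tosh, Krishnamurthy and Hsu (2020a) study a clean instance. They cut documents in half and train a classifier to tell matching halves from mismatched ones. Under a topic model, posterior means of functions of the topic vector are then linear, or nearly so, in the classifier's odds against a set of landmark documents. A footnote observes that, strictly, only half of a new document can be embedded, and sets the matter aside. But a label can be nearly determined by a document and independent of each half.

In this work, we ask whether half must be lost. Given unlabeled documents of $n=m+s$ words, we seek an embedding of $m$ words that serves every label depending on the topic vector. We call $s$ the number of *spare words*. We measure *regret* against the best embedding of the same dimension for the true model. For $1\le s<m$, we determine three worst-case regrets exactly.

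| Method | Worst-case regret | At $n=1000$, $m=900$ |
|---|---|---|
| Landmarks from disjoint pieces of $m$ and $s$ words | $1$ | $1$ |
| Spectral contrastive loss, overlapping positive pairs | $1-s/m$ | $8/9$ |
| The same loss, with signed weights on the pairs | $2\mathsf E(m,s)$ | below $0.007$ |

Here $\mathsf E(m,s)\le e^{-(s+1)^2/(2m+1)}$ is the degree-$s$ approximation error of OR on $m$ bits. No procedure, contrastive or otherwise, improves on the last row. The guarantee needs no anchor words or rank conditions, and does not depend on the vocabulary or the number of topics.

The threshold matters in semi-supervised learning. We exhibit models in which unlimited unlabeled documents of length $m+o(\sqrt m)$ leave every learner in need of many labels. With unlabeled documents of length $m+O(\sqrt m)$, a constant number of labels suffices.

### 1.1 Related work

The closest work is Tosh et al. (2020a) and two of its successors. Tosh et al. (2020b) handle general labels, assuming that each view is nearly as predictive as both together. Luo et al. (2023) hold out $t$ words and recover posterior means of degree-$t$ polynomials when the topic matrix has full rank, with error bounds involving the $2t$-th power of a condition number. We make neither assumption and allow any square-integrable function of the topic vector.

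Our loss is the spectral contrastive loss of HaoChen et al. (2021), modified to allow negative weights. Johnson et al. (2023) and Zhai et al. (2024) show that top eigenfunctions are optimal features for label classes defined by a given positive-pair distribution. Our benchmark is of this kind. The new difficulty is that the positive pairs defining it need $2m$ words and cannot be sampled. Fitting the model first does not remove the difficulty, since identifying a mixture of $K$ topics can take $2K-1$ words per document (Rabani et al., 2014; Vandermeulen and Scott, 2019).

The covariance formula for overlapping subsamples is due to Hoeffding (1948). A barrier at one half also appears in that literature: the unbiased variance estimators for U-statistics require an order of at most half the sample size (Wang and Lindsay, 2014; Xu et al., 2022).

The approximate degree of OR was determined by Nisan and Szegedy (1994), Kahn et al. (1996) and Buhrman et al. (1999). Bogdanov et al. (2016, 2019) relate it to secret sharing. Our hard models use additive sharing and the scheme of Shamir (1979). The choice of weights in our error analysis follows the duality and complex-analysis method for population recovery of Moitra and Saks (2013) and Polyanskiy et al. (2017).

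### 1.2 Overview of results

In Section 3, we describe a contrastive procedure that compares a window of a document with its shifts.

In Section 4, we compute the three regrets in the table and prove that the last is minimax optimal.

In Section 5, we give a guarantee for finite corpora and restricted function classes.

In Section 6, we show that the $\sqrt m$ threshold governs label complexity, even with a vocabulary of polynomial size.

## 2 Setup

We use the topic model of Tosh et al. (2020a). There are finitely many topics $O(\cdot\mid k)$ over a finite vocabulary $\mathcal V$. A topic vector $w$ is drawn from an arbitrary prior on the simplex. Given $w$, words are i.i.d. from $\sum_k w_kO(\cdot\mid k)$. Let $P_n$ be the law of $n$ words, where $n=m+s$ and $0\le s\le m$.

A *view* is a bag of $m$ words. Let $\mu$ be its law and $\mathcal H=L^2(\mu)$. If a label has conditional mean $h(w)$, its Bayes predictor from a view $x$ is
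$$Th(x):=\mathbb E[h(w)\mid x].$$
For disjoint pieces $x,x'$ of one document, the optimal contrastive odds are $g^\star(x,x')=\mathbb P(x,x')/(\mathbb P(x)\mathbb P(x'))$. When both pieces have $m$ words, $g^\star$ is the kernel of the operator $G=TT^*$ on $\mathcal H$, and
$$\langle F,GF\rangle=\mathbb E[F(x)F(x')]=\|T^*F\|^2 .$$
Let $1=\lambda_1\ge\lambda_2\ge\dots\ge0$ be the eigenvalues of $G$, padded with zeros.

For an embedding $\phi$ of views into $\mathbb R^d$, let $\Pi$ be the projection onto the span of its coordinates. Its *risk* is the worst error of a linear model:
$$R(\phi):=\sup_{\mathbb E h^2\le1}\ \min_v\ \mathbb E\big(Th(x)-v^\top\phi(x)\big)^2=\max_{\|F\|\le1,\ \Pi F=0}\langle F,GF\rangle. \tag{1}$$
Both expressions equal $\|(I-\Pi)T\|^2$. By the Courant–Fischer theorem, the smallest possible risk is $\lambda_{d+1}$. The *regret* of $\phi$ is $R(\phi)-\lambda_{d+1}\in[0,1]$.

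A *procedure* maps $(\mathcal V,P_n,d)$ to a possibly random embedding. It thus has unlimited unlabeled data and computation. Its *worst-case regret* is the supremum of its expected regret over all topic models and all $d$.

## 3 Contrastive learning with overlapping views

For a document $x_1,\dots,x_n$, let $x^{[k]}$ be the bag of words $x_{k+1},\dots,x_{k+m}$.

> **Algorithm 1: Signed contrastive estimation**
>
> **Input:** $N$ independent pairs $(x,\tilde x)$ of independent documents, real weights $c_0,\dots,c_s$, and a class $\Phi$ of embeddings into $\mathbb R^d$.
>
> **Output:** an embedding $\hat\phi\in\Phi$ minimizing the sample average of
> $$-2\sum_{k=0}^s c_k\,\phi(x^{[0]})^\top\phi(x^{[k]})+\big(\phi(x^{[0]})^\top\phi(\tilde x^{[0]})\big)^2 .$$

Let $\mathcal L_c(\phi)$ be the expectation of this loss. For $0\le k\le m$, define
$$A_kF(x)=\mathbb E[F(x^{[k]})\mid x^{[0]}=x].$$
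These operators are self-adjoint by exchangeability, and $A_m=G$. Only $A_0,\dots,A_s$ can be sampled from the corpus.

Write $A_c=\sum_{k\le s}c_kA_k$, and let $G_\phi$ be the operator with kernel $g_\phi(x,x')=\phi(x)^\top\phi(x')$. Expanding the square gives
$$\mathcal L_c(\phi)=\|G_\phi-A_c\|_{\rm HS}^2-\|A_c\|_{\rm HS}^2 . \tag{2}$$
An *oracle embedding* is a minimizer of $\mathcal L_c$ over all embeddings into $\mathbb R^d$. By the positive semidefinite form of the Eckart–Young theorem, its $G_\phi$ retains the $d$ largest eigenvalues of $A_c$, omitting any that are not positive.

## 4 Recovering topic structure beyond the half

This section concerns oracle embeddings. Statistical error is treated in Section 5.

### 4.1 Ordinary positive pairs

We first describe the effect of overlap. For $0\le j,k\le m$, let
$$b_k(j)=\binom{m-k}{j}\Big/\binom mj=\binom{m-j}{k}\Big/\binom mk .$$
The second form is a polynomial in $j$ of degree exactly $k$. Note that $b_m(j)=\mathbf 1[j=0]$.

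**Lemma 1.** *For each $F\in\mathcal H$ there are $p_0,\dots,p_m\ge0$, summing to $\|F\|^2$, such that $\langle F,A_kF\rangle=\sum_jp_jb_k(j)$ for all $k\le m$.*

*Proof.* Given $w$, the words are i.i.d. Hence $F$ has a Hoeffding decomposition $F=\sum_{J\subseteq[m]}F^w_{|J|}(x_J)$, where each $F_j^w$ is symmetric and has mean zero in each argument. Terms on different sets of positions are orthogonal. Two windows at shift $k$ have $\binom{m-k}j$ sets of $j$ positions in common. Take $p_j=\binom mj\mathbb E(F_j^w)^2$. ∎

The term $p_0=\langle F,GF\rangle$ measures agreement due to the shared topic vector. The other terms measure agreement due to shared words. The next lemma, proved in Appendix A.1, converts operator bounds into risk bounds.

**Lemma 2.** *Let $A$ be self-adjoint, and suppose that $\phi$ minimizes $\|G_\phi-A\|_{\rm HS}^2$ to within $\Delta$ among embeddings into $\mathbb R^d$. If $\|F\|\le1$ and $\Pi F=0$, then $\langle F,AF\rangle\le\lambda_{d+1}(A)_++\sqrt\Delta$.*

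There are two obvious ways to use more than half of a document: cut it unevenly, or let the positive pairs overlap. Both fail in the worst case.

**Proposition 3.** *Let $1\le s<m$.*

1. *For every $\epsilon>0$ there is a model with $\lambda_3\le\epsilon$ in which every embedding $x\mapsto(g^\star(x,l_i))_i$, with landmarks $l_i$ shorter than $m$, has risk at least $1-\epsilon$.*
2. *If $c$ is a probability distribution on the shifts $1,\dots,s$, the worst-case regret of its oracle embedding is at least $1-s/m$. Equality holds when all weight is on shift $s$.*

The proof is in Appendix A.4. In the second part, a sum of word-level features unrelated to the topic has correlation at least $1-s/m$ across the windows. Such features displace every weaker signal.

### 4.2 Signed weights

Negative weights can cancel the contribution of shared words. Define the bias
$$\beta(c)=\max_{0\le j\le m}\Big|\sum_{k\le s}c_kb_k(j)-\mathbf 1[j=0]\Big| .$$
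Since $b_0,\dots,b_s$ span the polynomials of degree at most $s$, the smallest bias is
$$\mathsf E(m,s):=\min_{\deg q\le s}\ \max_{j\in\{0,\dots,m\}}\big|q(j)-\mathbf 1[j=0]\big| .$$
By symmetrization, this is the degree-$s$ approximation error of OR on $m$ bits. The optimal weights solve a linear program that depends only on $m$ and $s$.

**Theorem 4.** *In every topic model and every dimension $d$, each oracle embedding with weights $c$ has regret at most $2\beta(c)$. Conversely, every procedure has worst-case regret at least $2\mathsf E(m,s)$. The minimax regret is therefore exactly $2\mathsf E(m,s)$.*

**Lemma 5.** $\ \mathbb P\big(\mathrm{Bin}(m,\tfrac12)>\tfrac{m+s}2\big)\le\mathsf E(m,s)\le\exp\big(-\tfrac{(s+1)^2}{2m+1}\big).$

The left inequality is Theorem 1.1 of Bogdanov et al. (2019), with unit weights and degree parameter $s+1$. The right one has the order known from Kahn et al. (1996), and Appendix A.2 derives it with this constant.

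The minimax regret thus tends to $1$ when $s=o(\sqrt m)$, and equals $\exp(-(1+o(1))s^2/2m)$ when $\sqrt m\ll s\ll m$. It vanishes only at $s=m$. Giving up half of the document is necessary for exact optimality, but $\lceil\sqrt{(2m+1)\log(2/\epsilon)}\,\rceil$ spare words suffice for regret $\epsilon$.

*Proof of the upper bound in Theorem 4.* Lemma 1 gives $|\langle F,(A_c-G)F\rangle|\le\beta(c)\|F\|^2$, so
$$\|A_c-G\|\le\beta(c). \tag{3}$$
By (1), (2), Lemma 2 and Weyl's inequality,
$$R(\phi)\le\lambda_{d+1}(A_c)_++\beta(c)\le\lambda_{d+1}+2\beta(c).\qquad∎$$

### 4.3 Optimality

The law $P_n$ contains much more than correlations between windows. For the lower bound, we build models whose documents reveal only part of a Gaussian field, so that correlations are all there is to learn.

Let $\Gamma$ be a finite abelian group and $L\ge2m$. Let $\xi=(\xi_S)$ be a random $\Gamma$-valued field indexed by the $m$-subsets of $[L]$. Given $\xi$, and independently for each $S$, draw *shares* $(\sigma_{t,S})_{t\in S}$ uniformly subject to $\sum_{t\in S}\sigma_{t,S}=\xi_S$. Put $\sigma_t=(\sigma_{t,S})_{S\ni t}$.

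The *sharing model* of $\xi$ is the single-topic model whose topic is $\sigma$. Each word is $(t,\sigma_t)$ for a uniform *index* $t\in[L]$. If a view $x$ has $m$ distinct indices, forming a set $S$, it determines $\zeta(x):=\xi_S$. Otherwise we put $\zeta(x)=\bot$.

**Lemma 6.**

1. *Given $\xi$ and the indices of a document, which form a set $U$, the law of the document depends on $\xi$ only through $(\xi_S)_{S\subseteq U}$.*
2. *Suppose that $(\xi_S,\xi_{S'})$ has the same law $\nu$ for all disjoint $S,S'$, and that $\nu$ has rank at most $d$ as a $\Gamma\times\Gamma$ matrix. Then $\lambda_{d+1}\le6m^2/L+2\sqrt{m/L}$.*

The proof is in Appendix A.3.

*Proof of the lower bound in Theorem 4.* Assume $s<m$, since otherwise $\mathsf E(m,s)=0$. By linear programming duality, there is a function $\psi$ on $\{0,\dots,m\}$ that is orthogonal to $b_0,\dots,b_s$, with $\|\psi\|_1=1$ and $\psi(0)=\mathsf E(m,s)$. Since $b_0=1$, the vectors $p=2\psi_+$ and $p'=2\psi_-$ are probability distributions. They satisfy $p_0=2\mathsf E(m,s)$ and $p_0'=0$.

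Take independent standard Gaussians $Z_J$ for $J\subseteq[L]$, and define
$$Y_S=\sum_{j=0}^m\sqrt{p_j\Big/\binom mj}\ \sum_{J\subseteq S,\ |J|=j}Z_J .$$
Define $Y'$ in the same way from $p'$. If $|S\setminus S'|=k$, the covariance of $Y_S$ and $Y_{S'}$ is $\sum_jp_jb_k(j)$. Two $m$-subsets of an $n$-set have $k\le s$. Hence $Y$ and $Y'$ have the same law on the subsets of any $n$ indices. On disjoint sets, $Y$ has correlation $p_0$, whereas the values of $Y'$ are independent.

Fix $\epsilon>0$. By rounding and standardizing, choose a function $f$ with finitely many values such that, for a standard Gaussian $Z$,
$$\mathbb Ef(Z)=0,\qquad \mathbb Ef(Z)^2=1,\qquad \mathbb E(f(Z)-Z)^2\le\epsilon^2 .$$
Let $d$ be the number of values, identify them with $\mathbb Z_d$, and take $\Gamma=\mathbb Z_d^M$.

For $r\in[M]$, let model $r$ be the sharing model of a field with $M$ independent coordinates. Coordinate $r$ is distributed as $f(Y)$ and the others as $f(Y')$. By Lemma 6(1), all $M$ models have the same $P_n$, and so the same $\mathcal H$. In each, $\nu$ is the tensor product of a $d\times d$ matrix with matrices of rank one. Thus $\lambda_{d+1}=o(1)$ as $L\to\infty$.

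Let $F_r(x)$ be coordinate $r$ of $\zeta(x)$, read as a real number, and let it be $0$ if $\zeta(x)=\bot$. These functions are orthogonal and have norm at most one. As $L\to\infty$, two views have $2m$ distinct indices with probability tending to one. Therefore, in model $r$,
$$\langle F_r,GF_r\rangle\ge p_0-2\epsilon-o(1).$$

Every embedding into $\mathbb R^d$ satisfies $\sum_r\|\Pi F_r\|^2\le d$. Testing (1) with $(I-\Pi)F_r$ shows that its risk in model $r$ is at least $\langle F_r,GF_r\rangle-2\|\Pi F_r\|$. A procedure's output has the same law in all $M$ models, so its expected regret, averaged over $r$, is at least
$$2\mathsf E(m,s)-2\epsilon-2\sqrt{d/M}-o(1).$$
Let $L\to\infty$, then $M\to\infty$, then $\epsilon\to0$. ∎

## 5 Error analysis

Large weights of opposite signs amplify sampling noise. With a finite corpus, we must therefore balance $\beta(c)$ against $\|c\|_1$. We make two assumptions.

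**Assumption 1.** The class $\Phi$ is finite, and there is $B\ge1$ with $\|\phi(x)\|^2\le B$ for all $\phi\in\Phi$ and all $x$.

**Assumption 2.** The number $\theta\in(0,1]$ satisfies $\mathbb P(\mathrm{Bin}(m,\theta)>s)\le N^{-1/2}$.

Put $\gamma=\frac2\pi\arcsin\frac{\theta}{2-\theta}$, so that $\gamma\ge\theta/\pi$. If $s=m$, we may take $\theta=\gamma=1$. For $s\ge1$, a Chernoff bound allows $\theta=s/2m$ whenever $N\le e^{s/3}$.

**Lemma 7.** *Under Assumption 2, there are weights with $\|c\|_1\le N^{(1-\gamma)/2}$ and $\beta(c)\le N^{-\gamma/2}$.*

These weights can be found by linear programming. The proof is in Appendix A.5.

Let $\mathcal L^\star(\phi)=\|G_\phi-G\|^2_{\rm HS}-\|G\|^2_{\rm HS}$. This is the loss we could use if documents had $2m$ words. Let $\varepsilon_\Phi$ be the gap between its minimum over $\Phi$ and its minimum over all embeddings into $\mathbb R^d$.

**Theorem 8.** *Under Assumptions 1 and 2, run Algorithm 1 with the weights of Lemma 7. For $\delta\in(0,1)$, put $\varepsilon_N=13B^2\sqrt{\log(2|\Phi|/\delta)/N^\gamma}$. With probability at least $1-\delta$,*
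$$\mathbb E_{\mu\otimes\mu}(g_{\hat\phi}-g^\star)^2\le\min_{\phi\in\Phi}\mathbb E_{\mu\otimes\mu}(g_\phi-g^\star)^2+\varepsilon_N
\qquad\text{and}\qquad
R(\hat\phi)\le\lambda_{d+1}+\sqrt{\varepsilon_\Phi+\varepsilon_N}.$$

*Proof.* The loss on one sample lies in an interval of length $4B\|c\|_1+B^2$. By (3), $|\mathcal L_c-\mathcal L^\star|\le2B\beta(c)$ on $\Phi$. Hoeffding's inequality and a union bound give
$$\mathcal L^\star(\hat\phi)-\min_\Phi\mathcal L^\star\le4B\beta(c)+(4B\|c\|_1+B^2)\sqrt{\frac{2\log(2|\Phi|/\delta)}N}\le\varepsilon_N .$$
This is the first claim. The second follows from Lemma 2 with $A=G$. ∎

When $m$ is a fixed fraction of $n$ below one, $\gamma$ is bounded below throughout the range $N\le e^{s/3}$, so the error decays polynomially in $N$. At $s\asymp\sqrt m$, the bound is useful only for corpora of size exponential in $\sqrt m$.

## 6 Semi-supervised learning

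The lower bound in Theorem 4 uses a very large vocabulary and concerns linear models. The same threshold appears with a polynomial vocabulary and arbitrary learners.

**Theorem 9.** *Fix $\epsilon\in(0,1/10]$, let $s=o(\sqrt m)$, and let $m$ be large enough. For every power of two $Q\ge m^3$, there is a family of topic models on fewer than $2Q^2$ words, each with a label $y\in\{\pm1\}$ determined by the topic, with the following properties.*

1. *Every learner given $P_{m+s}$ and $n_L$ labeled documents of length $m+s$ has, on some member of the family, expected classification error at least $\frac12-n_L/Q$ on documents of that length.*
2. *Let $s'=\lceil\sqrt{(2m+1)\log(1/\epsilon)}\,\rceil$. On every member, the two-dimensional oracle embedding computed from $P_{m+s'}$ with optimal weights satisfies $\min_v\mathbb E(y-v^\top\phi(x))^2\le\epsilon$.*

In the second case, some halfplane has classification error at most $\epsilon$. By the standard VC bound, $O(\epsilon^{-2})$ labels then give expected error at most $2\epsilon$. In the first case, any constant advantage takes $\Omega(\sqrt{|\mathcal V|})$ labels.

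*Proof.* Let $n=m+s$ and $\tau=\lfloor n/2\rfloor+1$. A topic is a pair $(u_1,u_2)$ of polynomials of degree less than $\tau$ over $\mathbb F_Q$. It emits the word $(i,t,u_i(t))$, where the *side* $i\in\{1,2\}$ and the point $t\ne0$ are uniform.

The family is indexed by balanced functions $\chi:\mathbb F_Q\to\{\pm1\}$. Put $y_i=\chi(u_i(0))$. Each document has a single topic, uniform among the pairs with $y_1=y_2$, and the label $y$ is this common sign. The prior has density $1+y_1y_2$ with respect to the uniform law on all pairs. We mark the uniform law by a subscript $0$.

Call a side *open* in a document if it appears with at least $\tau$ distinct points, and *closed* otherwise. An open side reveals $u_i$. Under the uniform law, a closed side leaves $u_i(0)$ uniform and independent of the document and the other polynomial.

**Part 1.** Since $2\tau>n$, every document of length $n$ has a closed side. Hence $\mathbb E_0[1+y_1y_2\mid\text{document}]=1$, and $P_n$ does not depend on $\chi$. Given the document, its label is $\chi(u_i(0))$ if side $i$ is open, and a fair sign if neither side is.

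Choose $\chi$ uniformly at random. The labeled sample reveals only the values of $\chi$ at some $a\le n_L$ points. If the test document has an open side $i$, then $u_i(0)$ is uniform. With probability $a/Q$ it is a revealed point. Otherwise, the conditional mean of the label has absolute value at most $a/(Q-a)$. Every prediction $\hat y$ thus satisfies $\mathbb E[\hat yy]\le2n_L/Q$, which proves the claim.

**The spectrum.** Let $\alpha$ be the probability that a view has an open side. Then
$$\alpha\ge2\,\mathbb P(\mathrm{Bin}(m,\tfrac12)>n/2)-m^2/Q=1-o(1).$$
Openness is independent of the topic, so $T^*Ty=\alpha y$. We claim that
$$\lambda_3\le\alpha/2+4m/Q. \tag{4}$$

The additive characters of $(u_1,u_2)$ diagonalize $T_0^*T_0$. The eigenvalue of a character is the probability that a view determines it. A nontrivial character of $u_i$ has the form $(-1)^{\operatorname{Tr}\ell(u_i)}$ for a nonzero $\mathbb F_Q$-linear functional $\ell$. It is determined exactly when $\ell$ lies in the span of the observed evaluations.

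Any $\tau$ evaluations are linearly independent. So if at most $\tau-2$ points have been seen and their span misses $\ell$, at most one new point can bring $\ell$ into the span. The probability that side $i$ ends up closed and yet determines $\ell$ is therefore at most $m/Q$. Consequently, nontrivial characters of one polynomial have eigenvalue at most $\alpha/2+m/Q$. Characters involving both have eigenvalue at most $2m/Q$, since some side is closed.

Now let $\mathbb Eh^2=1$ with $h\perp1,y$, and put $H=h(1+y_1y_2)$. Then $Th=T_0H$, $\mathbb E_0H=0$ and $\mathbb E_0H^2=2$. Writing $H_i=\mathbb E_0[H\mid u_i]=\mathbb E[h\mid u_i]$, we obtain
$$\|Th\|^2\le\tfrac\alpha2\big(\mathbb EH_1^2+\mathbb EH_2^2\big)+4m/Q .$$
Given $y$, the variables $H_1$ and $H_2$ are independent and have mean zero. They are thus orthogonal, and Bessel's inequality gives $\mathbb EH_1^2+\mathbb EH_2^2\le1$. This proves (4).

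**Part 2.** By (3) and Lemma 5, $\|A_c-G\|\le\epsilon$. The top two eigenvalues of $A_c$ are at least $\alpha-\epsilon$, and the rest are at most $\lambda_3+\epsilon<\alpha-\epsilon$. So $\Pi$ projects onto the top two eigenvectors. Since $G\,Ty=\alpha Ty$,
$$(\alpha-\lambda_3-\epsilon)\,\|(I-\Pi)Ty\|\le\|(A_c-\alpha I)Ty\|\le\epsilon .$$
The best linear predictor therefore has squared error
$$1-\alpha+\|(I-\Pi)Ty\|^2\le(\epsilon/0.4)^2+o(1)\le\epsilon.\qquad∎$$

## 7 Discussion

The even split of Tosh et al. (2020a) is exactly what a worst-case guarantee of zero regret requires. For any fixed positive regret, order $\sqrt n$ spare words are enough. Neither uneven cuts nor ordinary overlapping pairs achieve this, while signed pairs achieve the best possible constant.

Our lower bounds are worst-case statements. They use complicated priors, and simple priors may be identifiable from much shorter documents. Anchor words alone do not help, because any model can be rewritten with one single-word topic per vocabulary item.

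We do not know whether the exponent $\gamma$ in Theorem 8 is optimal. In particular, we leave open whether a corpus of polynomial size suffices when $s\asymp\sqrt m$. We have not evaluated the method empirically.

## A Proofs

### A.1 Proof of Lemma 2

Let $D=A-G_\phi$. Since $G_\phi$ is positive semidefinite of rank at most $d$, Weyl's inequalities give $\lambda_i(D)\le\lambda_i(A)$ and $\lambda_i(D)_+\ge\lambda_{i+d}(A)_+$. Here eigenvalues beyond the dimension of $\mathcal H$ are read as zero. Hence
$$\|D\|_{\rm HS}^2\ge\lambda_1(D)_+^2+\sum_{i\ge d+2}\lambda_i(A)_+^2+\sum_i\lambda_i(A)_-^2 .$$
Truncating $A$ to its top $d$ positive eigenvalues achieves the value $\sum_{i\ge d+1}\lambda_i(A)_+^2+\sum_i\lambda_i(A)_-^2$. Thus $\lambda_1(D)_+^2\le\lambda_{d+1}(A)_+^2+\Delta$. If $\Pi F=0$ and $\|F\|\le1$, then $\langle F,AF\rangle=\langle F,DF\rangle\le\lambda_1(D)_+$. ∎

### A.2 The upper bound in Lemma 5

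Assume $s<m$. Let $t_k(u)$ be $k!$ times the $k$-th forward difference of $\binom uk\binom{u-m}k$. These discrete Chebyshev polynomials are orthogonal on $\{0,\dots,m-1\}$, with
$$\|t_k\|^2=\sum_{u=0}^{m-1}t_k(u)^2=\frac{(m+k)!}{(2k+1)(m-k-1)!}$$
(Szegő, 1975, §2.8). Since $\binom uk$ vanishes at $0,\dots,k-1$, only one term of the difference at $u=-1$ survives. This gives $|t_k(-1)|=(m+k)!/m!$.

Put $e_k(j)=t_k(j-1)/\|t_k\|$ and $W_k=(m+k)!\,(m-k)!/m!^2$. Then
$$e_k(0)^2=(2k+1)\frac{(m+k)!\,(m-k-1)!}{m!^2}=W_{k+1}-W_k .$$
Let $\kappa=1/W_{s+1}$ and $q=\kappa\sum_{k\le s}e_k(0)e_k$. Telescoping gives $q(0)=1-\kappa$ and $\sum_{j=1}^mq(j)^2=\kappa-\kappa^2$. The total squared error of $q$ is therefore $\kappa$, and
$$\mathsf E(m,s)^2\le\kappa=\prod_{i=0}^s\frac{m-i}{m+1+i}\le\exp\Big(-\frac{2(s+1)^2}{2m+1}\Big).$$
The last step uses $\frac{1-z}{1+z}\le e^{-2z}$ with $z=\frac{2i+1}{2m+1}$. ∎

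### A.3 Proof of Lemma 6

Any proper subset of the shares of a set $S$ is uniform, and is independent of $\xi$ and of the shares of other sets. This proves part 1.

For part 2, let $\|F\|\le1$. Write $F=F_1+F_2$, where $F_1$ is the conditional expectation of $F$ given the indices and $\zeta$. Let $x,x'$ be conditionally independent views with index sets $U,U'$. Given $x$, these sets intersect with probability at most $m^2/L$. So for $i=1,2$,
$$\big|\mathbb E\big[F_i(x)F_i(x')\mathbf 1[U\cap U'\ne\emptyset]\big]\big|\le m^2/L. \tag{5}$$

**Analysis of $F_1$.** Consider an ideal experiment in which $(z,z')\sim\nu$ is drawn independently of the indices. The value $z$ serves as $\zeta(x)$ unless $x$ repeats an index, and likewise for $z'$ and $x'$. When $U$ and $U'$ are disjoint, the indices and $\zeta$-values have the same law in the true and ideal experiments. The bound (5) holds in both. Thus
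$$\langle F_1,GF_1\rangle\le a^\top\nu a+2m^2/L,$$
where $a(z)$ is the average of $F_1$ over the indices in the ideal experiment. The vector $a$ is linear in $F$, so $\nu a=0$ on a subspace of codimension at most $d$.

**Analysis of $F_2$.** Fix the indices of $x$. Let $\rho$ list the shares visible in $x$, omitting one share of $S=U$ if $|U|=m$. Then $\rho$ is uniform and independent of $\xi$, and $(\zeta,\rho)$ determines $x$. Expand
$$F_2=\sum_{\omega\ne1}a_\omega(\zeta)\,\omega(\rho)$$
in characters. The terms are orthogonal. For each $\omega$, fix a set $S_\omega$ on whose shares it depends.

Suppose that $U'$ is disjoint from $U$. If $S_\omega=U$ or $S_\omega\not\subseteq U\cup U'$, the entries of $\rho$ belonging to $S_\omega$ are independent of $\xi$, $x'$ and the rest of $\rho$, jointly. That term then contributes nothing to $\mathbb E[F_2(x)F_2(x')]$.

So a term can contribute only if $U'$ contains a fixed element of $S_\omega\setminus U$, which has probability at most $m/L$. By orthogonality, the sum of the contributing terms has mean square at most $m/L$. Cauchy–Schwarz and (5) give
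$$\langle F_2,GF_2\rangle\le\sqrt{m/L}+m^2/L .$$

**Combining the bounds.** Since $G$ is positive semidefinite, $\langle F,GF\rangle\le2\langle F_1,GF_1\rangle+2\langle F_2,GF_2\rangle$. On the subspace above, this is at most $6m^2/L+2\sqrt{m/L}$. The Courant–Fischer theorem completes the proof. ∎

### A.4 Proof of Proposition 3

For $a\in[0,1]$, take the sharing model of $\xi_S=y\eta_S$ over the group $\{\pm1\}$. Here $y$ is a fair sign, and the $\eta_S$ are independent signs with mean $\sqrt a$. Let $L\to\infty$. Lemma 6(2) gives $\lambda_3=o(1)$.

Let $F=\zeta$, with $\bot$ read as $0$, so that $\|F\|\to1$. For $k\ge1$, the windows $x^{[0]}$ and $x^{[k]}$ have different index sets $S,S'$ of size $m$ with probability tending to one. By Lemma 6(1), the conditional mean of $\xi_{S'}$ given $x^{[0]}$ is then $a\xi_S$. Therefore
$$\|A_kF-aF\|=o(1)\qquad(1\le k\le m). \tag{6}$$
In particular, $\langle F,GF\rangle\to a$.

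**Part 1.** Take $a=1$. Then $\mathbb E[F\mid w]$ is a constant multiple of $y$, and any piece $l$ shorter than $m$ is independent of $y$. Hence $\langle F,g^\star(\cdot,l)\rangle=\mathbb E[F(x)\mid l]=0$. By (1), the risk is at least $1-o(1)$.

**Part 2.** Take $a<1-s/m$ and $d=2$. Consider the functions $x\mapsto\sum_iu(t_i)$, where $t_1,\dots,t_m$ are the indices of $x$ and $\sum_{t\in[L]}u(t)=0$. They form a space of dimension $L-1$ on which $A_k$ acts as multiplication by $1-k/m$. So the oracle embedding lies in the span of eigenvectors of $A_c$ with eigenvalue at least $1-s/m$. By (6),
$$\|\Pi F\|\le\frac{\|A_cF-aF\|}{1-s/m-a}=o(1).$$
Testing (1) with $(I-\Pi)F$ shows that the regret is at least $a-o(1)$. Now let $a\to1-s/m$.

For the matching upper bound, note that $0\le b_s(j)-\mathbf 1[j=0]\le1-s/m$. By Lemma 1, every topic model satisfies $G\preceq A_s\preceq G+(1-s/m)I$. Lemma 2 then gives
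$$R(\phi)\le\lambda_{d+1}(A_s)\le\lambda_{d+1}+1-s/m.\qquad∎$$
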